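# Nearly optimal query complexity of variational gradients for quantum Boltzmann machines

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to polylogarithmic factors, the query complexity of the variational gradient that Wiebe and Wossnig introduced for quantum Boltzmann machines with commuting hidden units. The machine has Hilbert space dimension $N$, weights of $\ell_1$-norm at most $\beta$, and $D$ unitary terms that are accessed through oracles. If $4\le D\le N/2$, $\beta\ge 2\ln(2N)$ and $\epsilon\le 1/400$, then estimating every component of the gradient to error $\epsilon$ takes
$$\widetilde\Theta\left(\beta\sqrt N\,\min\left\{\frac{D^{1/4}}{\sqrt\epsilon},\frac1\epsilon\right\}+\frac{\beta\sqrt D+D}{\epsilon}\right)$$
queries to the terms in the worst case. Linear scaling in the weights is therefore necessary. In the leading term, however, the dependence on $D$ and $\epsilon$ is quadratically better than what repeated Gibbs state preparation gives. The algorithm fills the unknown low-energy subspace with fermions and then reads off thermal expectation values as phases of determinants.

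## 1 Introduction

A quantum Boltzmann machine models a data state $\rho$ by the visible marginal of a Gibbs state [1, 2, 3]. With $n$ visible and hidden units in total and $N=2^n$, the model is
$$\sigma=\frac{e^{-H}}{Z},\qquad H=\sum_{k=1}^D\theta_kG_k,\qquad G_k=v_k\otimes h_k, \tag{1}$$
where $Z=\mathrm{Tr}\,e^{-H}$ and the $v_k,h_k$ are Hermitian unitaries. Each training step requires an estimate of a gradient with respect to the weights $\theta$.

For mutually commuting $h_k$, Wiebe and Wossnig [1] derived a variational upper bound $\widetilde S$ on the relative entropy between the data and the model. Their Theorem 4 estimates $\nabla\widetilde S$ to error $\epsilon$ with $\widetilde O(\sqrt\xi\,D\|\theta\|_1dn^2/\epsilon)$ queries. Here $d$ is a sparsity and $\xi$ measures the difficulty of Gibbs state preparation; it is of order $N$ for nearly pure states. They asked for lower bounds, and in particular whether the factor $\|\theta\|_1$ is needed. They also suggested that $D$ might be reduced to $\sqrt D$.

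Later work reduced the number of Gibbs states consumed. Huggins et al. [4] and van Apeldoorn et al. [5] estimate $D$ expectation values with $\widetilde O(\sqrt D/\epsilon)$ coherent state preparations. Chen and Gilyén [6] use $\widetilde O(1/\epsilon^2)$ Gibbs samples together with Hamiltonian evolution. The number of preparations is thus about
$$K:=\min\{\sqrt D/\epsilon,\ 1/\epsilon^2\}. \tag{2}$$
This is optimal when state preparation is a black box [4, 7]. One preparation costs $\widetilde O(\|\theta\|_1\sqrt N)$ queries in the worst case [8, 9]. To our knowledge, the product $\|\theta\|_1\sqrt N\,K$ is the best leading term known for general Hamiltonians. Lower bounds have been proved for the related tasks of preparing a Gibbs state [10] and estimating a partition function [11].

For lists of classical numbers, such a product can be beaten by first finding and storing the largest entries [12, 13]. That method does not carry over directly, because the eigenvectors of $H$ are unknown quantum states and the $G_k$ need not commute with $H$ or with each other.

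**Our Contribution:** We work with oracle access to the terms and ignore polylogarithmic factors, which include powers of $n$. We give an algorithm for all machines of the form (1) with commuting $h_k$ that replaces $\sqrt N\,K$ by $\sqrt{NK}$. It needs no spectral gap or mixing assumption, and it makes only $\widetilde O((\|\theta\|_1+\sqrt D)/\epsilon)$ queries to the data. For the parameter range in the abstract, we prove a lower bound that matches its number of term queries. The bounds remain tight under a promise on $\xi$, provided $\xi\ge\max\{8,D\epsilon^2\}$.

Without hidden units $\widetilde S$ equals the relative entropy, so the results on term queries also cover the exact gradient of all-visible machines. The exact gradient with hidden units [1, 14] is a different problem, which we do not treat.

## 2 Estimating Variational Gradients

Let $N_h$ be the dimension of the hidden register, and put
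$$\bar v_k=\mathrm{Tr}[\rho v_k],\qquad \widetilde H=\sum_k\theta_k\bar v_kh_k,\qquad \alpha=e^{-\widetilde H}/\mathrm{Tr}\,e^{-\widetilde H}.$$
The bound of [1] is $\widetilde S=\mathrm{Tr}[\rho\ln\rho]-\ln\mathrm{Tr}\,e^{-\widetilde H}+\ln Z$, and its gradient is
$$\partial_k\widetilde S=\bar v_k\,\mathrm{Tr}[\alpha h_k]-\mathrm{Tr}[\sigma G_k]. \tag{3}$$

**Definition 1 (Gradient problem).** We are given the weights $\theta$, a bound $\beta\ge\max\{1,\|\theta\|_1\}$, an error $\epsilon\in(0,1)$ and a number $\xi\in[1,N]$. We are promised that the $h_k$ commute and that
$$\sigma\preceq \xi I/N,\qquad \alpha\preceq\xi I/N_h. \tag{4}$$
A *term query* applies $\sum_k|k\rangle\langle k|\otimes v_k$ or $\sum_k|k\rangle\langle k|\otimes h_k$. A *data query* applies a unitary that prepares a purification of $\rho$. Controlled and inverse queries are allowed, and all other operations are free. The task is to output, with probability at least $2/3$, a vector within $\epsilon$ of $\nabla\widetilde S$ in the maximum norm.

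For $\xi=N$, condition (4) is vacuous. If $H,\widetilde H\succeq0$ have partition functions at least $z,z_h$, then (4) holds with the value $\max\{N/z,N_h/z_h\}$ used in [1]. Our $\xi$ is the version of that parameter that is invariant under energy shifts.

The notation $\widetilde O$ and $\widetilde\Theta$ hides fixed powers of $\log(ND\beta/\epsilon)$. We abbreviate
$$Q:=\min\{\sqrt\xi\,K,\ \sqrt{NK}\}. \tag{5}$$
A matrix or state has *cost* $c$ if it can be block-encoded or prepared to high precision with $\widetilde O(c)$ queries. Section 4.1 makes this precise.

### 2.1 Gradient estimation with a filled Fermi sea

We divide the spectrum of $H$ into shells of constant width. A sample from a shell of about $M$ levels costs $\beta\sqrt{N/M}$ queries, so small shells are the expensive ones. If $M<K$, it would be cheaper to collect every level of the shell once than to draw $K$ samples.

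To do this we must avoid collecting a level twice, without knowing which levels we already hold. We therefore create each sample together with a fermion in an auxiliary register. The exclusion principle then forbids repetitions in every basis at once.

A *slot* is a register $\mathbb C|\bot\rangle\oplus\mathbb C^N$, where $\bot$ means empty. Hermitian matrices on $\mathbb C^N$ are extended by zero on $|\bot\rangle$.

**Lemma 2.** *Let $0\preceq F\preceq I$ be an $N\times N$ matrix of cost $c$ with $\mathrm{Tr}\,F^2\le M$, where $1\le M\le N$. Let $\delta\in(0,1)$ and $T=\lceil2M\ln(4M/\delta^2)\rceil$. There is a state $|\Psi\rangle$ of $T$ slots and an auxiliary register, of cost $cT\sqrt{N/M}$, such that every Hermitian $A$ with $FA=A$ satisfies*
$$\left\|\big((e^{iA})^{\otimes T}\otimes I\big)|\Psi\rangle-e^{i\,\mathrm{Tr}A}|\Psi\rangle\right\|\le\delta. \tag{6}$$

It is well known that a filled fermionic state picks up a determinant; see [15] for an algorithmic use. The point of the lemma is that $\widetilde O(c\sqrt{NM})$ queries suffice to fill an unknown subspace. The filter $F$ may be smooth, so no gap is needed at the edge of the shell.

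We apply (6) to a superposition of different $A$. Jordan's gradient algorithm [16], in the form used in [4, 5], then extracts all $D$ traces together. Large shells are handled by sampling.

**Lemma 3.** *Let $F$ and $M$ be as in Lemma 2. Let $W$ be Hermitian with $\|W\|\le1$ and $FW=W$, and suppose that $F$ and $W$ have cost $\beta$. Then all the numbers $g_k=\mathrm{Tr}[WG_kW]/M$ can be estimated to error $\epsilon$, with failure probability at most $\delta\le1/3$, using*
$$\widetilde O\left(\beta\sqrt N\min\left\{\sqrt M,\frac K{\sqrt M}\right\}+\frac{\beta\sqrt D+D}\epsilon\right)\log\frac1\delta$$
*term queries.*

Algorithm 1 combines the shells. In step 4 the errors are made independent so that they partly cancel in $\widetilde H$. This is why $\beta$ and $\sqrt D$ enter the number of data queries additively.

> **Algorithm 1: Variational gradient estimation by energy shells**
>
> **Input:** An instance of Definition 1.
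>
> **Output:** An estimate of $\nabla\widetilde S$.
>
> **1.** Find a scalar shift $L$ of $H$ with $1/(4e)<\mathrm{Tr}\,e^{-L}<1$.
>
> **2.** Write $e^{-L}=\sum_je^{1-j}W_j^2$, where $W_j$ is supported on the eigenvalues of $L$ in $(j-1,j+1)$.
>
> **3.** Apply Lemma 3 to each relevant shell. Sum and normalize to estimate all $\mathrm{Tr}[\sigma G_k]$.
>
> **4.** Compute estimates $\hat v_k$ of the $\bar v_k$ with independent errors, using higher precision for larger $|\theta_k|$.
>
> **5.** Repeat steps 1–3 for $\sum_k\theta_k\hat v_kh_k$ on the hidden register, and evaluate (3).

**Theorem 4.** *The gradient problem can be solved with*
$$\widetilde O\left(\beta Q+\frac{\beta\sqrt D+D}{\epsilon}\right) \tag{7}$$
*term queries and $\widetilde O((\beta+\sqrt D)/\epsilon)$ data queries. The number (7) of term queries also suffices to estimate all $\mathrm{Tr}[\sigma G_k]$ to error $\epsilon$ with probability $0.95$, for arbitrary Hermitian unitaries $G_k$ and $\sigma\preceq\xi I/N$.*

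### 2.2 Lower bounds for gradient estimation

The main hard instances hide many independent approximate counting problems [17] in one Hamiltonian. Two large terms nearly cancel, so a query reveals the energies only weakly. As in [7], further terms read out a Hadamard transform of the Gibbs distribution. An accurate gradient then solves almost all of the counting problems.

**Theorem 5.** *Suppose that $4\le D\le N/2$, $\epsilon\le1/400$, $8\le\xi\le N$ and $\beta\ge2\ln(2\xi)$. Every algorithm for the gradient problem needs, in the worst case,*
$$\Omega\left(\frac{\beta Q}{\ln\xi}+\beta K+\frac D\epsilon\right) \tag{8}$$
*term queries, even if $\rho$ is known and there are no hidden units. It also needs $\Omega(\beta/\epsilon+K)$ data queries, even if all terms are known and there is one hidden unit.*

**Corollary 6.** *Assume the conditions of Theorem 5. If $\xi\ge D\epsilon^2$, then (7) is the term query complexity up to polylogarithmic factors. If $\sqrt D\le\max\{\beta,1/\epsilon\}$, then the data query complexity is $\widetilde\Theta((\beta+\sqrt D)/\epsilon)$.*

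Taking $\xi=N$ gives the formula in the abstract. The corollary also shows that the usual product $\beta\sqrt\xi\,K$ is the right leading term only up to $\xi\approx N/K$. Beyond that point the complexity stops growing with $\xi$.

Wiebe and Wossnig count queries to a sparse-matrix oracle, which returns entries exactly. For such oracles we obtain the following.

**Corollary 7.** *Suppose the $v_k,h_k$ are $d$-sparse, and replace the term oracles by sparse-matrix oracles for the $v_k,h_k$ (with $k$ as an input) and for $H$. Then Theorem 4 holds with (7) multiplied by $d$. Under the conditions of Theorem 5 and $N\ge K$, one needs $\Omega(Q)$ sparse-matrix queries already for $d=2$. The lower bound on data queries is unchanged.*

So $Q$ is necessary for sparse oracles too, and so is linear scaling in the weights, through the data queries. We do not prove that the product $\beta Q$ is necessary in that model.

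## 3 Conclusion

For oracle access to the terms, and under the conditions of Corollary 6, we have answered the questions of [1] on the query complexity of the variational gradient. The factor $\|\theta\|_1$ cannot be removed. Without a promise on $\xi$, the factor $D/\epsilon$ in the leading term can be lowered to $\min\{D^{1/4}/\sqrt\epsilon,1/\epsilon\}$ and no further, up to polylogarithmic factors.

Several questions remain. When $\xi<D\epsilon^2$, the additive term $\beta\sqrt D/\epsilon$ is not always matched by our lower bound. We have not optimized the hidden powers of $n$, which matter when $D$ and $1/\epsilon$ are small polynomials in $n$. Finally, we have counted only queries. The algorithm holds up to $\widetilde O(K)$ slots at once, and it would be useful to know whether this much memory is needed.

## 4 Supplemental material

### 4.1 Mathematical preliminaries

A matrix $A$ with $\|A\|\le1$ has *cost* $c$ if, for every $\delta\in(0,1/2)$, the matrix $A/2$ can be block-encoded to error $\delta$ with $c\cdot\mathrm{polylog}(ND\beta/(\epsilon\delta))$ queries. A unitary or a state has cost $c$ if it can be implemented or prepared to error $\delta$ with that many queries.

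We use the following results of [18]: block-encoding arithmetic, uniform singular value amplification, Hamiltonian simulation and polynomial eigenvalue transformation.

- **(R1)** Known matrices have cost $0$. Costs add under products and averages, and adjoints have the same cost. If $\|y\|_1\le1$, then $\sum_ky_kG_k$ has cost $1$.
- **(R2)** If $A$ has cost $c$, $t\ge1$ and $\|tA\|\le1$, then $tA$ has cost $tc$.
- **(R3)** If $A$ is Hermitian of cost $c$, then the unitary $e^{itA}$ has cost $(1+|t|)c$.
- **(R4)** A real polynomial of degree $q$, bounded by $1/2$ on $[-1,1]$, can be applied to a block-encoded Hermitian matrix with $O(q)$ uses of the encoding.

These constructions are stable under inverse-polynomial errors in their inputs. We nest them only a bounded number of times. Hence all implementation errors can be made inverse-polynomially small at polylogarithmic overhead, and we suppress them below.

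The matrices may depend on a control register $x$. If a norm hypothesis fails for some $x$, the circuit is still a unitary controlled on $x$, and it is correct for the other values.

Call $f:\mathbb R\to[-1,1]$ *tame* if $\sup|f^{(p)}|\le C^{p+1}(p!)^2$ for some constant $C$ and all $p\ge0$.

**Claim 8.** *For a fixed tame $f$ and any real $\mu$, the matrix $f(H-\mu)$ has cost $\beta$.*

*Proof.* By (R1) we can block-encode $H/(2\beta)$. Jackson's theorem [19] approximates a $C^p$ function $u$ on $[-1,1]$ by a polynomial of degree $q\ge2p$ with error at most $(\pi/q)^p\sup|u^{(p)}|$. For $u(y)=f(2\beta y-\mu)$ this error is at most $C(2\pi C\beta p^2/q)^p$. With $p=\Theta(\log(1/\delta))$, degree $O(\beta\log^2(1/\delta))$ gives error $\delta$. Rescale the polynomial and apply (R4) and (R2). ∎

Let $\omega$ equal $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with derivative proportional to $e^{-1/E-1/(1-E)}$ in between. Define
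$$\chi(E)=\sin\!\big(\tfrac\pi2\omega(E+1)\big)\cos\!\big(\tfrac\pi2\omega(E)\big),\qquad w(E)=e^{-(E+1)/2}\chi(E),$$
$$f(E)=\omega(2+E)\,\omega(2-E),\qquad \phi(E)=(1+e^E)^{-1/2}.$$
The functions $\chi$ and $w$ vanish outside $(-1,1)$, and $\sum_{j\in\mathbb Z}\chi(E-j)^2=1$. The function $f$ equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$.

The function $\omega$ is a standard cutoff in the Gevrey class of order 2. That class is closed under products and composition with analytic functions [20], so $w$ and $f$ are tame. The function $\phi$ is analytic and bounded on the strip $|\mathrm{Im}\,E|<\pi/2$, so it is tame by Cauchy's estimates.

We also use amplitude estimation [21]. It estimates the square root of a circuit's success probability to error $1/t$, with failure probability $\delta$, from $O(t\log(1/\delta))$ uses of the circuit and its inverse.

### 4.2 Fourier readout

This subsection adapts the methods of [4, 5, 16]. Fix integers $B_1,\dots,B_D\ge40$ and write $\mathbf B=(B_k)_k$. Let $x_k$ range over the $B_k$ points $-\frac{B_k-1}2,\dots,\frac{B_k-1}2$. For $g\in[-1,1]^D$ put
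$$|\Gamma_k(g_k)\rangle=B_k^{-1/2}\sum_{x_k}e^{ix_kg_k}|x_k\rangle,\qquad|\Gamma(g)\rangle=\bigotimes_k|\Gamma_k(g_k)\rangle.$$

**Lemma 9.** *Suppose that for each $k$ the $k$-th marginal of a state is within trace distance $1/8$ of $|\Gamma_k(g_k)\rangle$. From $O(\log(D/\delta))$ independent copies we can compute $\hat g$ such that, with probability at least $1-\delta$, $|\hat g_k-g_k|\le40/B_k$ for all $k$.*

*If the state is $|\Gamma(g)\rangle$, there are moreover independent mean-zero variables $e_k$ with $|e_k|\le40/B_k$ such that $\hat g=g+e$ with probability at least $1-\delta$.*

*Proof.* Measure register $k$ with the POVM $\frac{B_k}{2\pi}|\Gamma_k(\vartheta)\rangle\langle\Gamma_k(\vartheta)|\,d\vartheta$ on the circle. This is a Fourier measurement with a random offset. On $|\Gamma_k(g_k)\rangle$ the error $y\in[-\pi,\pi]$ has the even density
$$\frac{\sin^2(B_ky/2)}{2\pi B_k\sin^2(y/2)}\le\frac\pi{2B_ky^2}.$$
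So $|y|\le a:=4\pi/B_k$ with probability at least $3/4$. On the given marginal this probability is at least $5/8$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ more than half of the samples are this accurate, for every $k$.

Output the first sample that lies within circular distance $2a$ of more than half of the samples, or the first sample if there is none. On the event above, the output has circular error at most $3a\le40/B_k\le1$. Since $|g_k|\le1$, its representative in $(-\pi,\pi]$ has the same error.

For the state $|\Gamma(g)\rangle$ the coordinates are independent. The selection rule commutes with reflection about $g_k$, so each circular error is symmetric. Let $e_k$ be this error if it is at most $3a$ in absolute value, and $0$ otherwise. ∎

To prepare these states we apply operations controlled on $x$ to the uniform superposition over $x$. Put $G_x=\sum_kx_kG_k$. For Hermitian $N\times N$ matrices $Y_k$ and independent uniform signs, [22] gives
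$$\Pr\Big[\big\|\textstyle\sum_k\pm Y_k\big\|\ge t\Big]\le2N\exp\Big(-\frac{t^2}{2\|\sum_kY_k^2\|}\Big).$$
Condition on the $|x_k|$ and set $\tau=\|\mathbf B\|_2\sqrt{\ln(2N/\delta_0)}$. Then $\|G_x\|\le\tau$ for all but a fraction $\delta_0$ of the $x$. For those $x$, (R1) and (R2) show that
$$G_x/\tau\ \text{ has cost }\ 1+\|\mathbf B\|_1/\tau. \tag{9}$$
The exceptional $x$ change the purified final state by at most $2\sqrt{\delta_0}$ in norm. We take $\delta_0$ inverse-polynomially small and count this among the implementation errors. The same statements hold with $v_k$ in place of $G_k$.

### 4.3 Deferred proofs

#### 4.3.1 Filling an unknown subspace

*Proof of Lemma 2.* The auxiliary register is the Fock space of $N$ fermionic modes, with creation operators $a_i^\dagger$. On one slot and this register define
$$C=\sum_{i=1}^N|i\rangle\langle\bot|\otimes a_i^\dagger,\qquad P=M^{-1/2}(F\otimes I)\,C,\qquad U=e^{-i(P+P^\dagger)}.$$
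The operator $C$ is known and has norm $\sqrt N$. By (R1) and (R3), $U$ has cost $c\sqrt{N/M}$.

Start with $T$ empty slots and the vacuum. Apply $U$ to each slot in turn, always with the same Fock register, and call the result $|\Psi\rangle$. This state has the stated cost and does not depend on $A$.

Now fix $A$. Since $FA=A=AF$, there is an orthonormal basis with $F\psi_j=f_j\psi_j$ and $A\psi_j=\lambda_j\psi_j$. Moreover $\lambda_j=0$ unless $f_j=1$. We expand $|\Psi\rangle$ in this basis.

The operators $b_j^\dagger=\sum_i\langle\psi_j|i\rangle a_i^\dagger$ satisfy the canonical anticommutation relations, and
$$P=M^{-1/2}\sum_jf_j|\psi_j\rangle\langle\bot|\otimes b_j^\dagger,\qquad P^\dagger P=|\bot\rangle\langle\bot|\otimes\frac1M\sum_jf_j^2\,b_jb_j^\dagger,\qquad P^2=0.$$
Let $|J\rangle$ be a Fock state in which exactly the $b$-modes in $J$ are occupied. The vector $|\bot\rangle|J\rangle$ is annihilated by $P^\dagger$. It is also an eigenvector of $P^\dagger P$, with eigenvalue $s_J^2=M^{-1}\sum_{j\notin J}f_j^2\le1$. Therefore
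$$U|\bot\rangle|J\rangle=\cos s_J\,|\bot\rangle|J\rangle-\frac i{\sqrt M}\,\frac{\sin s_J}{s_J}\sum_{j\notin J}f_j\,|\psi_j\rangle\,b_j^\dagger|J\rangle, \tag{10}$$
where $(\sin0)/0=1$.

Iterating (10) writes $|\Psi\rangle$ as a sum of orthogonal terms. They are indexed by the words in $\{\bot,1,\dots,N\}^T$ in which no number occurs twice. Their squared norms are the law of a process that appends one letter per round.

An index $j$ with $f_j=1$ that has not yet appeared is appended with probability at least $\sin^2(1)/M\ge1/(2M)$. There are at most $M$ indices with $f_j=1$. So the words that miss one of them have total squared norm at most $Me^{-T/(2M)}\le\delta^2/4$.

Every other word contains each such index exactly once. On its term, $(e^{iA})^{\otimes T}$ acts as multiplication by $\prod_je^{i\lambda_j}=e^{i\,\mathrm{Tr}A}$. This proves (6). ∎

#### 4.3.2 Expectation values in one shell

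*Proof of Lemma 3.* Take all $B_k=B=\lceil40/\epsilon\rceil$. Then $K\le\tau=\widetilde O(\sqrt D/\epsilon)$. Put $A_k=WG_kW$ and $A_x=WG_xW$, so that $FA_k=A_k=A_kF$. The rank of $W$ is at most $M$, so $|g_k|\le1$. By (9), $A_x/\tau$ has cost $c_A=\beta+BD/\tau$, and
$$\tau c_A=\widetilde O\big((\beta\sqrt D+D)/\epsilon\big). \tag{11}$$
In each of three cases we prepare a state to which Lemma 9 applies.

*Case 1: $M\le K$.* Prepare $|\Psi\rangle$ from Lemma 2 with error parameter $1/100$, at cost $\beta\sqrt{NM}$. Controlled on $x$, apply $e^{iA_x/M}$ to each of its $\widetilde O(M)$ slots. This costs $M(1+\tau/M)c_A\le2\tau c_A$. By (6), the branch $x$ acquires the phase $e^{i\,\mathrm{Tr}A_x/M}=e^{ix\cdot g}$. The result is within $1/100$ of $|\Gamma(g)\rangle|\Psi\rangle$.

The other two cases use the vector $|\varphi\rangle=M^{-1/2}(F\otimes I)\sum_i|i\rangle|i\rangle$, which has norm at most $1$. By (R1) and (R2), the matrix $|\varphi\rangle\langle0|$ has cost $\beta\sqrt{N/M}$.

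*Case 2: $M>K=\sqrt D/\epsilon$.* We proceed as in [4, 5]. The scalar $\langle\varphi|A_x\otimes I|\varphi\rangle/\tau=x\cdot g/\tau$ has cost $\beta\sqrt{N/M}+c_A$. Evolving under it for time $\tau=\widetilde O(K)$ prepares $|\Gamma(g)\rangle$ at cost $\beta K\sqrt{N/M}+\tau c_A$.

*Case 3: $M>K=1/\epsilon^2$.* Here we reuse samples whose state is invariant under the measurement, an idea due to [6]. Run the block-encoding of $|\varphi\rangle\langle0|/2$, discard the second register, and replace the state by $|\bot\rangle$ on failure. This prepares a slot in the state
$$\varrho=\frac{F^2}{4M}+\Big(1-\frac{\mathrm{Tr}F^2}{4M}\Big)|\bot\rangle\langle\bot|.$$
It commutes with every $A_k$, and $\mathrm{Tr}[\varrho A_k]=g_k/4$.

Prepare $T=1600B^2=O(K)$ such slots. Controlled on $x$, apply $U_x=e^{4iA_x/T}$ to each of them. The cost is $\beta K\sqrt{N/M}+\tau c_A$.

The $(x_k,x_k')$ entry of the $k$-th marginal is $1/B$ times the average of $(\mathrm{Tr}[\varrho\,U_{x'}^\dagger U_x])^T$. The average is over the other coordinates, on which $x$ and $x'$ agree. Put $Y=4A_{x'}/T$ and
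$$u(s)=\mathrm{Tr}\big[\varrho\,e^{-iY}e^{i(Y+sA_k)}\big].$$
Duhamel's formula and $[\varrho,Y]=0$ give $u(0)=1$, $u'(0)=ig_k/4$ and $|u''|\le1$. Hence $|u(s)-e^{isg_k/4}|\le s^2$. Both numbers have modulus at most $1$, so at $s=4(x_k-x_k')/T$ we get
$$\big|u(s)^T-e^{i(x_k-x_k')g_k}\big|\le Ts^2\le16B^2/T=1/100.$$
The marginal therefore has expectation at least $99/100$ in the state $|\Gamma_k(g_k)\rangle$. Its trace distance from that state is at most $1/10$.

In all three cases, Lemma 9 and (11) complete the proof. ∎

#### 4.3.3 Analysis of Algorithm 1

*Proof of Theorem 4.* Put $R=N/\xi\ge1$. The eigenvalues $\sigma_i$ of $\sigma$ are at most $1/R$.

*Step 1.* For an integer $\mu$ let $Y_\mu=e^\mu Z$ and
$$\Phi_\mu=\mathrm{Tr}\,\phi(H-\mu)^2=\sum_i\frac{Y_\mu\sigma_i}{1+Y_\mu\sigma_i}.$$
Then $Y_\mu/(1+Y_\mu/R)\le\Phi_\mu\le Y_\mu$.

The block-encoding of $\phi(H-\mu)/2$ succeeds on the maximally mixed state with probability $\Phi_\mu/(4N)$. At cost $\beta\sqrt\xi$, amplitude estimation thus certifies with high probability one of the statements $\Phi_\mu<R/2$ and $\Phi_\mu>R/4$. The first implies $Y_\mu<R$, and the second implies $Y_\mu>R/4$.

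Since $Ne^{-\beta}\le Z\le Ne^\beta$, we have $Y_\mu<R$ at $\mu=-\lceil\beta+\ln N\rceil-1$, and $Y_\mu>R/4$ at $\mu=\lceil\beta\rceil$. Bisection finds, with probability $0.99$, an integer $\mu$ with $Y_\mu<R$ and $Y_{\mu+1}>R/4$. Its cost is $\beta\sqrt\xi\le\beta Q$. For $L=H-\mu+\ln R$ we then have
$$\zeta:=\mathrm{Tr}\,e^{-L}\in\big(\tfrac1{4e},1\big),\qquad e^{-L}=\zeta\sigma,\qquad L\succeq(\ln R)I.$$

*Steps 2 and 3.* Let $W_j=w(L-j)$, $F_j=f(L-j)$ and $M_j=\min\{N,e^{j+2}\}$. By Claim 8 both matrices have cost $\beta$. By construction $F_jW_j=W_j$ and $e^{-L}=\sum_je^{1-j}W_j^2$.

Only integers $j>\ln R-1$ contribute, and for these $M_j\ge R$. Since $\zeta<1$, at most $e^{j+2}$ eigenvalues of $L$ lie below $j+2$. Thus $\mathrm{Tr}F_j^2\le M_j$. Adjoining the observable $G_0=I$, we have
$$\zeta\,\mathrm{Tr}[\sigma G_k]=\sum_{j>\ln R-1}e^{1-j}M_j\,g_k^{(j)},\qquad g_k^{(j)}=\frac{\mathrm{Tr}[W_jG_kW_j]}{M_j}. \tag{12}$$
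Each coefficient $e^{1-j}M_j$ is at most $\min\{e^3,e^{1-j}N\}$. The shells above $j_*=\lceil\ln(200N/\epsilon)\rceil$ therefore contribute at most $\epsilon/100$.

Apply Lemma 3 to each remaining shell, with error $\epsilon/(100e^3(j_*+1))$ and failure probability $1/(100(j_*+1))$. This estimates (12) to error $\epsilon/50$ for all $k\ge0$. Dividing by the estimate for $k=0$ gives every $\mathrm{Tr}[\sigma G_k]$ to error at most
$$\frac{2\epsilon/50}{1/(4e)-1/50}<\epsilon.$$
There are logarithmically many shells, and $M_j\ge N/\xi$ implies
$$\sqrt N\min\{\sqrt{M_j},K/\sqrt{M_j}\}\le\min\{\sqrt{NK},\sqrt\xi\,K\}=Q.$$
This proves the statement about thermal expectation values.

*Step 4.* Let $b=600\sqrt{\ln(200N)}/\epsilon$ and $B_k=\lceil b(1+\sqrt{\beta|\theta_k|})\rceil$. Then
$$\|\mathbf B\|_2=O\big(b(\sqrt D+\beta)\big),\qquad\|\mathbf B\|_1=O\big(b(D+\beta\sqrt D)\big).$$
By (9), the scalar $\mathrm{Tr}[\rho\sum_kx_kv_k]/\tau$ can be block-encoded with two data queries and $\widetilde O(1+\|\mathbf B\|_1/\tau)$ term queries. By (R3), we can prepare $|\Gamma(\bar v)\rangle$ with $\widetilde O(\|\mathbf B\|_2)$ data queries and $\widetilde O(\|\mathbf B\|_1)$ term queries.

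Lemma 9 gives $\hat v=\bar v+e$ with probability $0.98$, implementation errors included. The $e_k$ are independent, have mean zero, and satisfy $|e_k|\le40/B_k\le\epsilon/4$.

On each joint eigenvector of the $h_k$, the operator $\sum_k\theta_ke_kh_k$ has eigenvalue $\sum_k\pm\theta_ke_k$, with fixed signs. We have $\sum_k(40\theta_k/B_k)^2\le1600/b^2$. By Hoeffding's inequality, this eigenvalue exceeds $\epsilon/10$ in absolute value with probability at most
$$2\exp(-\epsilon^2b^2/320000)\le1/(100N).$$
So, with probability at least $0.97$, the matrix $\widehat H=\sum_k\theta_k\hat v_kh_k$ satisfies $\|\widehat H-\widetilde H\|\le\epsilon/10$.

*Step 5.* The matrices $\widehat H$ and $\widetilde H$ commute. The Gibbs state $\hat\alpha$ of $\widehat H$ therefore satisfies $e^{-\epsilon/5}\alpha\preceq\hat\alpha\preceq e^{\epsilon/5}\alpha$. It follows that $\|\hat\alpha-\alpha\|_1\le\epsilon/4$ and $\hat\alpha\preceq2\xi I/N_h$. The weights of $\widehat H$ have $\ell_1$-norm at most $2\beta$.

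Run steps 1–3 with error $\epsilon/4$ for $H$, and again for $\widehat H$ with parameter $\min\{2\xi,N_h\}$. Clip the results to $[-1,1]$ and substitute them in (3). There are four sources of error, each at most $\epsilon/4$. The total failure probability is below $1/3$, and the query counts are as stated. ∎

#### 4.3.4 An adversary bound for many bits

We need a version of the adversary method [23] that allows unitary oracles, as in [24], and a few wrong output bits.

Let $\mathcal Y$ be a finite set of strings with labels $b:\mathcal Y\to\{0,1\}$. An input is a tuple $y=(y_1,\dots,y_m)\in\mathcal Y^m$. Its oracle has the form
$$O_y=U_0\oplus\bigoplus_{a,i}U_{a,i}(y_{a,i}),$$
where $U_0$ does not depend on $y$.

**Lemma 10.** *Suppose a random pair $(u,u')\in\mathcal Y^2$ has $b(u)=0$ and $b(u')=1$, and that for all $a,i$*
$$\|U_{a,i}(u_i)-U_{a,i}(u_i')\|\le\Delta,\qquad\Pr[u_i\ne u_i'\mid u]\le q_0,\qquad\Pr[u_i\ne u_i'\mid u']\le q_1.$$
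*An algorithm that on every input guesses the bits $b(y_a)$ with at most $m/50$ mistakes in expectation makes at least $m/(3\Delta\sqrt{q_0q_1})$ queries.*

*Proof.* Let $\nu$ be the average of the laws of $u$ and $u'$. For each $a$, draw inputs $y,y'$ as follows: $(y_a,y_a')$ has the law of $(u,u')$, and the other strings are common to both and drawn independently from $\nu$. Write $\mathbb E_a$ for the expectation. The average of the laws of $y$ and $y'$ is $\nu^m$, so each law is at most $2\nu^m$.

Let $\psi_y$ be the current purified state of the algorithm, and consider
$$\mathcal P=\sum_a\mathbb E_a\,\mathrm{Re}\langle\psi_y|\psi_{y'}\rangle.$$
Initially $\mathcal P=m$. At the end $|\langle\psi_y|\psi_{y'}\rangle|\le\sqrt p+\sqrt{p'}$, where $p,p'$ are the probabilities of a mistake in bit $a$. By concavity of the square root, the final value of $\mathcal P$ is at most $2m/\sqrt{50}<m/3$.

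Let $\Pi$ project onto the blocks $(a,i)$ with $y_{a,i}\ne y'_{a,i}$. One query, possibly controlled or inverted, changes the inner product by at most $\Delta\|\Pi\psi_y\|\,\|\Pi\psi_{y'}\|$. If $\Pi_a$ projects onto all blocks with first index $a$, then
$$\sum_a\mathbb E_a\|\Pi\psi_y\|^2\le q_0\sum_a\mathbb E_a\|\Pi_a\psi_y\|^2\le2q_0\,\mathbb E_{y\sim\nu^m}\sum_a\|\Pi_a\psi_y\|^2\le2q_0.$$
The same holds for $y'$ with $q_1$. By the Cauchy–Schwarz inequality, one query changes $\mathcal P$ by at most $2\Delta\sqrt{q_0q_1}$. The total change is at least $2m/3$, which gives the claim. ∎

#### 4.3.5 The hard instances

*Proof of Theorem 5.* By taking the coordinatewise median of a constant number of runs, we may assume success probability $0.99$. Unused terms are identities of weight zero, and unused qubits are idle. We write $\mathsf X,\mathsf Z$ for the Pauli matrices.

*Reading bits from expectation values.* Let $m$ be the largest power of two with $2m+2\le D$ and $m\le(400\epsilon)^{-2}$. Let $\eta$ be the power of two in $[100\epsilon\sqrt m,200\epsilon\sqrt m)$. Then
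$$m\ge1,\qquad\eta\le1/2,\qquad m/\eta=\Theta(K),\qquad m/\eta\le K/100. \tag{13}$$
We store a *group label* $(a,c)\in[m]\times\{0,1\}$ on $\log_2(2m)$ visible qubits. The $2m$ products of $\mathsf Z$ matrices on these qubits are included as *probe terms* of weight zero.

Suppose the distribution $p$ of the label encodes bits $b_a$, in the sense that
$$p_{a,0}-p_{a,1}=0\ \text{ if }b_a=0,\qquad p_{a,0}-p_{a,1}\ge\frac\eta{3m}\ \text{ if }b_a=1. \tag{14}$$
By Parseval's identity, $\epsilon$-estimates of the probe expectations determine $p$ to Euclidean error $\epsilon$. Guess $b_a$ by comparing the estimated difference with $\eta/(6m)$. Each mistake accounts for squared error at least $\eta^2/(72m^2)$, so there are at most $72m^2\epsilon^2/\eta^2<m/100$ mistakes. Including the failure probability, the expected number is at most $m/50$, as Lemma 10 requires.

*The Hamiltonians.* Take no hidden units and $\rho=I/N$. The gradient then reveals the thermal expectations of the probes. Give each group $\ell=N/(4m)$ *cells*, and keep one further qubit. Assign to each cell $t=(a,c,i)$ an energy $E_t=\beta\sin\gamma_t$ with $\gamma_t\in[0,\pi/6]$. Let
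$$G_{1,2}=\sum_t|t\rangle\langle t|\otimes(\sin\gamma_t\,\mathsf X\pm\cos\gamma_t\,\mathsf Z),\qquad\theta_1=\theta_2=\beta/2.$$
These terms are Hermitian unitaries, and $H=\sum_tE_t|t\rangle\langle t|\otimes\mathsf X$. Cell $t$ contributes $2\cosh E_t$ to $Z$. Changing $E_t$ to $E_t'$ changes the term oracle only on that cell, and by at most $2|E_t-E_t'|/\beta$.

The string $y_a$ lists the energies of group $(a,0)$, and $b_a=b(y_a)$. Every group $(a,1)$ holds a fixed string with label $0$. In both constructions below, all strings with label $0$ contribute the same amount to $Z$, and strings with label $1$ contribute $1+\eta$ times as much. Then
$$p_{a,0}-p_{a,1}=\frac{\eta b_a}{2m+\eta\sum_{a'}b_{a'}},$$
so (14) holds.

*The bound $\Omega(\beta K)$.* The string with label $0$ has all energies equal to $1$. The string with label $1$ has all energies equal to $E'$, where $\cosh E'=(1+\eta)\cosh1$. Since $\tanh E>1/2$ for $E\ge1$, we have $E'\le1+2\eta\le2\le\beta/2$. Also $\|\sigma\|\le e^2/N\le\xi/N$. Lemma 10 with $\Delta=4\eta/\beta$ and $q_0=q_1=1$ gives $\Omega(\beta m/\eta)=\Omega(\beta K)$.

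*The bound $\Omega(\beta Q/\ln\xi)$.* Let $r$ be the largest power of two not exceeding $\min\{\xi/2,2\eta\ell\}$. By (13), $r=\Theta(\min\{\xi,N/K\})$, so $Q=\Theta(K\sqrt r)$. If $r<2$, the previous bound suffices.

Otherwise put $s_0=\ell/r$ and $s=2\eta s_0$. These are integers with $1\le s\le s_0\le\ell/2$. A cell is either unmarked, with energy $0$, or marked, with energy $\Lambda$, where $\cosh\Lambda=1+r$. Thus $\Lambda\le\ln(3r)\le\ln(2\xi)\le\beta/2$.

The strings with label $b$ are those with $s_0+bs$ marked cells. Each contributes
$$2\big(\ell+(s_0+bs)r\big)=4\ell(1+\eta b)$$
to $Z$. Hence $Z\ge2N$ and $\|\sigma\|\le3r/(2N)\le\xi/N$.

Let $u$ be a uniformly random string with label $0$. Obtain $u'$ from it by marking $s$ further cells uniformly at random. Then
$$q_0=\frac s{\ell-s_0}\le\frac{4\eta}r,\qquad q_1=\frac s{s_0+s}\le2\eta,\qquad\Delta=\frac{2\Lambda}\beta.$$
By Lemma 10, the number of queries is at least
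$$\frac{m\sqrt r}{9\eta\Delta}=\Omega\Big(\frac Q\Delta\Big)=\Omega\Big(\frac{\beta Q}{\ln\xi}\Big). \tag{15}$$

*The bound $\Omega(D/\epsilon)$.* Take $\theta=0$ and $\rho=|0\rangle\langle0|^{\otimes n}$. Let $v_k=\cos\gamma_k\,\mathsf X+\sin\gamma_k\,\mathsf Z$ on the first qubit, with $\gamma_k=\arcsin(3\epsilon b_k)$. The $k$-th gradient component is $3\epsilon b_k$, so an accurate estimate reveals all $D$ bits. Apply Lemma 10 with one block for each $k$, $\Delta=6\epsilon$ and $q_0=q_1=1$. The largest of the three bounds gives (8).

*Data queries.* First take $\theta=0$, the probe terms, and the pure data state
$$m^{-1/2}\sum_a|a\rangle(\cos\vartheta_a|0\rangle+\sin\vartheta_a|1\rangle),\qquad\vartheta_a=\tfrac12\arccos(\eta b_a).$$
Its label distribution satisfies (14), and the gradient reveals its probe expectations. The state is prepared by a known unitary followed by a rotation by $\vartheta_a$ controlled on $a$. Lemma 10, applied to this rotation with $\Delta=\eta$, gives $\Omega(m/\eta)=\Omega(K)$. This recovers the bound of [7].

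Next let $G_1=\mathsf Z\otimes\mathsf Z$ couple one visible unit to the hidden unit, with weight $\beta$. Let $G_2=I\otimes\mathsf Z$ have weight $0$. Condition (4) holds already with $\xi=2$. Prepare the visible unit by a rotation by $\frac12\arccos(4\epsilon b/\beta)$, where $b\in\{0,1\}$.

Then $\widetilde H=4\epsilon b\,\mathsf Z$, and $\mathrm{Tr}[\sigma G_2]=0$ by symmetry. So $\partial_2\widetilde S=-\tanh(4\epsilon b)$. Since $\tanh4\epsilon>2\epsilon$, an accurate estimate reveals $b$. Lemma 10 with a single block and $\Delta=4\epsilon/\beta$ gives $\Omega(\beta/\epsilon)$. ∎

*Proof of Corollary 6.* For term queries, only $\beta\sqrt D/\epsilon$ remains to be matched. If $D\le1/\epsilon^2$, it equals $\beta K$. Otherwise $K=1/\epsilon^2$, and the conditions $\xi\ge D\epsilon^2$ and $N\ge D$ give $Q\ge\sqrt D/\epsilon$. For data queries, the assumption gives $\sqrt D/\epsilon\le\max\{\beta/\epsilon,K\}$. ∎

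*Proof of Corollary 7.* Sparse-matrix oracles block-encode $v_k/d$ and $h_k/d$, controlled on $k$, with $O(1)$ queries [18]. By (R2), each term then has cost $d$. The algorithm uses the terms only through block-encodings, which gives the upper bound.

For the lower bound, use the instances leading to (15). If $N\ge K$, then (13) gives $2\eta\ell\ge50$, so $r\ge2$. All matrices consist of $2\times2$ diagonal blocks in known positions. An entry query therefore depends only on the energy of the cell that contains its row. Lemma 10 applies with $\Delta=2$, and (15) becomes $\Omega(Q)$. In the instances for data queries all terms are known, so that bound is unaffected. ∎
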